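\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\xh}{\hat{x}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Dead Zone Requirements for Resilient Distance Spreading in Aggregate Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spreading block of Mo, Dasgupta and Beal raises an estimate when its proposed change exceeds a dead zone. A dead zone proportional to the effective diameter is known to prevent edge noise from triggering raises indefinitely. This paper asks how much dead zone is necessary. We treat synchronous distance estimation, with edge lengths in $[a,b]$, worst case and possibly asymmetric perturbations of size $\eps<a$, and a modulation threshold above all perturbed distances. For fixed $a$, $b$ and $\eps$, every graph with an $n$-hop shortest path needs a dead zone linear in $n$, up to a polylogarithmic factor. For small noise the answer is very different. If $5\le b/a\le(n/9)^{1/4}$ and $\eps\ln^2n$ is at most a small constant times $a\ln(b/a)$, then the least dead zone over all such graphs is $\eps\ln^2n/\ln(b/a)$, up to absolute constants. This order is attained by the unmodified algorithm on an explicit graph, with any raising step at least as large as the dead zone.
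\end{abstract}

\section{Introduction}

Many services in open networks of devices rely on each device knowing its distance from a set of sources. In \emph{aggregate computing} \cite{BPV} this task belongs to the $G$-block, one of a few self-stabilizing components from which larger programs are assembled \cite{VABDP}. The simplest $G$-block is the Adaptive Bellman-Ford (ABF) algorithm. It is globally stable and has bounded errors under bounded perturbations of the edge lengths \cite{ABF}. Its weakness is the \emph{rising value problem}: an underestimate may grow by only the length of the shortest edge in each round.

A remedy that goes back to \cite{CRF} is to \emph{raise} an estimate quickly when the neighbors no longer support it. Noise, however, can trigger the same mechanism. Mo, Dasgupta and Beal \cite{MDB} therefore introduced a \emph{dead zone} $D$, and raise an estimate only when its proposed change exceeds $D$. They proved that raising eventually ceases if $D$ is large enough. If the perturbations have size $\eps$ and some shortest path has $n$ hops, their condition demands at least $D\ge 2n\eps$. This is a serious demand, as a dead zone longer than the shortest edge can miss the very increments that cause the rising value problem.

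\emph{Must the dead zone grow with the diameter, and if so how fast?} The estimation error certainly grows like $n\eps$. But the dead zone is compared with the \emph{change in one round}, not with the error. If a graph offers many nearly shortest paths with different hop counts, then a disturbance arrives spread over many rounds. One might hope that enough redundancy of this kind makes a dead zone of order $\eps$ sufficient at any diameter. Later work has treated delays \cite{Raz}, asynchrony \cite{MBD} and continuous time versions \cite{MQD} of these algorithms, but we know of no necessary condition on the dead zone, nor of any improvement on the linear sufficient condition.

We answer the question for the distance estimating form of the block, under the perturbation model of \cite{MDB}, with raising enabled over the whole range of distances. Let the edge lengths lie in $[a,b]$. At a fixed noise level, redundancy helps little: every graph needs $D\ge n/(\ln n)^{O(1)}$, the exponent depending on $a$, $b$ and $\eps$ (Theorem~\ref{tfixed}). When the noise is small enough for the dead zone to stay below the shortest edge, the saving can be exponential. For $5\le b/a\le (n/9)^{1/4}$ and $168\,\eps\ln^2n\le a\ln(b/a)$, the least dead zone over all graphs is
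\[
\Theta\!\left(\frac{\eps\ln^2 n}{\ln(b/a)}\right)
\]
with absolute constants (Theorem~\ref{tmain}). The lower bounds assume nothing about the topology or the number of nodes. The upper bound holds from all initial conditions, for any raising step of at least $D$.

The squared logarithm has a continuous antecedent. Khanin, Khmelev and Sobolevskii \cite{KKS} showed that, for a power law Lagrangian, a bounded time varying potential can drive the kinetic energy of a minimizer to order $\ln^2T$ in time $T$, and no further; see also \cite{CC}. Our upper bound borrows their comparison of the last part of a minimizer with a path of constant velocity. Their lower bound follows an explicit trajectory in a homogeneous space. Ours must defeat every graph, including graphs that look different at each place and scale, and so builds the perturbation adaptively. Its passage to ever shorter segments of a path is in the spirit of lower bounds for gradient clock synchronization \cite{FL,LLW}.

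Section~\ref{salg} states the algorithm and assumptions. Section~\ref{schar} relates resilience to the one round variation of ABF. Section~\ref{slower} proves the lower bounds and Section~\ref{supper} gives the matching construction. Section~\ref{sdesign} discusses the implications for design and Section~\ref{sconc} concludes.

\section{Algorithm}\label{salg}

\subsection{The spreading block of \cite{MDB}}

Let $\cG=(V,E)$ be an undirected graph with edge lengths $e_{ij}=e_{ji}$ and source set $\cS$, and let $\cN(i)$ be the set of neighbors of $i$. In round $t$ node $i$ measures the edge to $j$ as $e_{ij}+w_{ij}(t)$. From the estimates $\xh_j(t)$ it forms the proposal
\begin{equation}\label{proposal}
\xt_i(t+1)=\min_{j\in\cN(i)}\{\xh_j(t)+e_{ij}+w_{ij}(t)\}
\end{equation}
if $i\notin\cS$, and $\xt_i(t+1)=0$ if $i\in\cS$. ABF always accepts the proposal. The generalized ABF (GABF) of \cite{MDB} sets
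\begin{equation}\label{gabf}
\xh_i(t+1)=
\begin{cases}
\xt_i(t+1) & \text{if } \xh_i(t)\ge M \text{ or}\\
 & |\xt_i(t+1)-\xh_i(t)|\le D,\\
g(\xh_i(t)) & \text{otherwise.}
\end{cases}
\end{equation}
Here $M$ is the modulation threshold, $D$ is the dead zone, and $g$ is any finite valued function with $g(x)\ge x+\delta$, where $\delta>0$ is the raising step. In the second case of (\ref{gabf}) we say that $i$ is \emph{raised} at time $t+1$. The initial estimates $\xh_i(0)$ are arbitrary nonnegative numbers.

\subsection{Definitions and Assumptions}

A \emph{perturbation} is any family $w$ with $|w_{ij}(t)|\le\eps$. As in \cite{MDB}, $w_{ij}(t)$ and $w_{ji}(t)$ may differ. It is convenient to let $t$ range over all integers. Let $\cG^-$ and $\cG^+$ be the graphs with lengths $e_{ij}-\eps$ and $e_{ij}+\eps$. Denote the distance from $\cS$ to $i$ in $\cG$, $\cG^-$ and $\cG^+$ by $x_i$, $x_i^-$ and $x_i^+$, and put $x^+_{\max}=\max_i x_i^+$.

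\begin{assumption}\label{amain}
The graph is finite and connected, $\emptyset\ne\cS\ne V$,
\[
0<\eps<a\le e_{ij}\le b,\qquad x^+_{\max}<M<\infty .
\]
\end{assumption}

This assumption holds throughout, and we write $A=\ln(b/a)$. The condition on $M$ says that raising is enabled over the whole range of distances. Some such condition is needed, since $M=0$ turns GABF into ABF.

\begin{definition}
The \emph{depth} $n$ of $\cG$ is the largest number of edges on a shortest path from $\cS$ to a node. Thus $n+1$ is the effective diameter of \cite{MDB}. The depth of $\cG^-$ is $n^-$.
\end{definition}

Shortening all edges equally favors paths with more edges, so $n\le n^-$. Also $n^-(a-\eps)\le\max_i x_i\le nb$.

\begin{definition}
GABF is \emph{resilient} if, for every initial condition and every perturbation, only finitely many raises occur.
\end{definition}

Theorem 3 of \cite{MDB} and its proof show that if
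\begin{equation}\label{known}
D\ge (n+n^-)\eps,
\end{equation}
then GABF is resilient and eventually $|\xh_i(t)-x_i|\le n^-\eps$. By Lemma~\ref{lmemory} below, resilience always implies this ultimate bound. Conversely, a node that is raised infinitely often has $\limsup_t|\xh_i(t)-x_i|\ge\delta/2$. So for $\delta>2n^-\eps$, resilience is equivalent to the ultimate bound of \cite{MDB}.

\section{Characterizing the Critical Dead Zone}\label{schar}

This section reduces the study of the discontinuous system (\ref{gabf}) to that of shortest paths in space and time.

\begin{definition}
For $j\in\cN(i)$, the \emph{arc} from $(j,t)$ to $(i,t+1)$ has length $e_{ij}$ and cost $e_{ij}+w_{ij}(t)$. A \emph{route} is a possibly empty chain of consecutive arcs that starts at a source, at any time. The \emph{response} $y_i(t)$ is the least cost of a route ending at $(i,t)$, and a route attaining it is a \emph{geodesic}. The \emph{jitter} of $\cG$ is
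\begin{equation}\label{jitter}
J=\sup_{w,i,t}|y_i(t+1)-y_i(t)|.
\end{equation}
\end{definition}

Every initial part of a geodesic is a geodesic. The response vanishes on $\cS$, and elsewhere obeys
\begin{equation}\label{bellman}
y_i(t+1)=\min_{j\in\cN(i)}\{y_j(t)+e_{ij}+w_{ij}(t)\}.
\end{equation}
Further, $x_i^-\le y_i(t)\le x_i^+$, a sandwich familiar from \cite{ABF,MBD}. Hence a geodesic has at most $\tau=\lfloor x^+_{\max}/(a-\eps)\rfloor$ arcs, and $y(t)$ is a continuous function of $w(t-\tau),\dots,w(t-1)$.

\begin{lemma}\label{lmemory}
If $t>\tau$ and no node is raised at the times $t-\tau,\dots,t$, then $\xh(t)=y(t)$.
\end{lemma}
\begin{proof}
Unroll (\ref{proposal}) $\tau+1$ times. This writes $\xh_i(t)$ as a minimum of terms of two kinds. Those of the first kind are costs of routes to $(i,t)$, and they include every geodesic. Those of the second kind are costs of $\tau+1$ arcs plus a nonnegative estimate, and they exceed $x^+_{\max}$.
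\end{proof}

\begin{definition}
The graph is \emph{feedforward} if its nodes can be ordered so that, for all $w$, $t$ and $i\notin\cS$, the minimum in (\ref{bellman}) is attained by a neighbor that precedes $i$.
\end{definition}

\begin{lemma}\label{lbasic}
Let $W=\max_i(x_i^+-x_i^-)$. Then (A) $\eps\le J\le W$. (B) If $\cG$ is bipartite then $J=W\ge n\eps$. (C) If $W<a-\eps$ then $\cG$ is feedforward.
\end{lemma}
\begin{proof}
The sandwich gives $J\le W$. A perturbation equal to $\eps$ on all arcs of one round, and zero otherwise, gives $J\ge\eps$.

For (B), let $i$ attain $W$. Time a shortest path of $\cG^-$ so that it ends at $(i,t)$. Put $w=-\eps$ on its arcs and $w=\eps$ on all others, so that $y_i(t)=x_i^-$. At any given time, a route to $(i,t+1)$ is on the opposite side of the bipartition from this path. It thus uses none of these arcs, and $y_i(t+1)=x_i^+$. Also $x_k-x_k^-\ge n\eps$ if $k$ ends a shortest path with $n$ edges.

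For (C), if $j$ attains the minimum in (\ref{bellman}) then $x_i^+\ge x_j^-+a-\eps>x_j^+$. So the nodes can be ordered by $x_i^+$.
\end{proof}

We can now identify the jitter as the critical dead zone.

\begin{theorem}\label{tchar}
Under Assumption~\ref{amain} the following hold.

(A) If $D<J$ then GABF is not resilient. There is a periodic perturbation under which every trajectory has infinitely many raises. The same holds almost surely if the $w_{ij}(t)$ are independent and identically distributed with support $[-\eps,\eps]$.

(B) If $\cG$ is feedforward, $D\ge J$ and $\delta\ge J$, then GABF is resilient. With $c=\min\{\delta,a-\eps\}$, one has $\xh(t)=y(t)$ for all
\[
t\ge\lceil x^+_{\max}/c\rceil+|V|\left(\lceil M/\delta\rceil+1\right).
\]
\end{theorem}
\begin{proof}
(A) Choose $w,i,t$ with $|y_i(t+1)-y_i(t)|>D$, and repeat the block $w(t-\tau-1),\dots,w(t)$ periodically. Consider any copy at positive times, and again call its last round $t$. If no raise occurs at the times $t-\tau,\dots,t$, then Lemma~\ref{lmemory} gives $\xh_i(t)=y_i(t)<M$ and $\xt_i(t+1)=y_i(t+1)$, so $i$ is raised at $t+1$. Thus every copy contains a raise. By continuity an open set of blocks has this property. The Borel-Cantelli lemma, applied to disjoint blocks, settles the random case.

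(B) We first show by induction that
\begin{equation}\label{above}
\xh_i(t)\ge\min\{y_i(t),ct\}\quad\text{for all } i \text{ and } t\ge0.
\end{equation}
This holds at $t=0$. If $i$ accepts its proposal, the inductive step follows from (\ref{bellman}), as each arc costs at least $c$. If $i$ is raised, it follows from $\delta\ge c$ and $\delta\ge J\ge y_i(t+1)-y_i(t)$. Hence $\xh(t)\ge y(t)$ for $t\ge x^+_{\max}/c$.

Now treat the nodes in order. Suppose all nodes preceding $i$ agree with $y$ from some time $t_1\ge x^+_{\max}/c$ onward. Then $\xt_i(t+1)=y_i(t+1)$ for $t\ge t_1$. Indeed, this is trivial for a source. Otherwise no neighbor is below its response, and some minimizing neighbor equals its response. After $\lceil M/\delta\rceil$ consecutive raises $\xh_i\ge M$, so $i$ accepts a proposal within $\lceil M/\delta\rceil+1$ rounds. Then $\xh_i=y_i$, and as $D\ge J$ it accepts all later proposals.
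\end{proof}

On a tree with one source, Lemma~\ref{lbasic} gives $J=2n\eps$, so (\ref{known}) is exactly necessary there. Grids and all other bipartite graphs also need a dead zone linear in $n$. Any saving must come from odd cycles.

\section{Lower Bounds on Every Graph}\label{slower}

We now construct perturbations that force a large jitter on an arbitrary graph. The proof has three steps.
\begin{itemize}
\item[(a)] We maintain a geodesic whose last arcs are unperturbed, together with a lower bound on the extra cost of reaching its end point earlier.
\item[(b)] We discount some of these arcs. Then either early arrival becomes more expensive, or there is a new geodesic whose last arcs cover more length per hop.
\item[(c)] The length per hop lies in $[a,b]$, so the second outcome cannot prevail for long. In the end it is expensive to arrive even one round early.
\end{itemize}

\subsection{Key lemmas underlying (a,b)}

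Fix $\beta\in(0,1/2]$, to be chosen later.

\begin{definition}\label{dfront}
A \emph{front} consists of a perturbation $w$ with values in $\{0,-\eps\}$, an integer $h\ge1$, and a geodesic $P$ with at least $h$ arcs ending at some $(v,t)$, such that:
\begin{itemize}
\item[(i)] $w$ vanishes on all arcs leaving at time $t-h$ or later;
\item[(ii)] the \emph{profile} $C(s)=y_v(t-s)-y_v(t)$, defined for $s=0,\dots,h$, is nonnegative.
\end{itemize}
The last $h$ arcs of $P$ are its \emph{tail}. Let $\ell_j$ be the total length of the first $j$ arcs of the tail, and $\ell=\ell_h$. The \emph{score} is
\[
U=\ln\ell-(1-\beta)\ln h .
\]
The front is \emph{balanced} if $\ell_j\le\ell\,(j/h)^{1-\beta}$ for $1\le j\le h$.
\end{definition}

Every front satisfies
\begin{equation}\label{range}
J\ge C(1),\qquad \ln a\le U-\beta\ln h\le\ln b .
\end{equation}
The \emph{initial front} has $w=0$, $h=n$, and a shortest path with $n$ edges as $P$. Its profile is zero.

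\begin{lemma}\label{lbalance}
From any front one can obtain a balanced front whose $h$ is no larger, whose score is no smaller, and whose profile is no smaller on its domain.
\end{lemma}
\begin{proof}
Let $k\in\{1,\dots,h\}$ maximize $\ell_k/k^{1-\beta}$. Delete the last $h-k$ arcs of $P$ and replace $h$ by $k$. Condition (i) is unchanged, the score does not fall, and the new tail is balanced. Let $(u,t')$ be the new end point. The deleted arcs are unperturbed, so $y_v(t)=y_u(t')+\ell-\ell_k$. Since $w\le0$, traversing the same edges $s$ rounds earlier gives $y_v(t-s)\le y_u(t'-s)+\ell-\ell_k$. Subtracting, $y_u(t'-s)-y_u(t')\ge C(s)$.
\end{proof}

The next lemma is the mechanism behind (b). It imposes any nondecreasing profile $\Phi$ that does not exceed the current one by too much. The price is a shorter tail and an uncontrolled shift $s$ in the argument of $\Phi$.

\begin{lemma}\label{lstep}
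Consider a balanced front, an integer $m$ and a real $\mu$ with $0\le\mu<m<h$. Let $\Phi$ be nondecreasing, with $\Phi(0)=0$ and
\begin{equation}\label{budget}
\Phi(s)\le C(s)+\eps\mu,\qquad s=0,\dots,h.
\end{equation}
Then there are integers $j\in[m-\mu,m]$ and $s\ge0$, and a front whose quantities $h'$, $\ell'$ and $C'$ obey
\begin{align}
h'&=h-j-s,\label{newh}\\
\ell'&\ge\ell\left(1-(j/h)^{1-\beta}\right)+C(s),\label{newl}\\
C'(s')&\ge\Phi(s+s')-\Phi(s),\quad s'=0,\dots,h'.\label{newC}
\end{align}
\end{lemma}
\begin{proof}
Mark the first $m$ arcs of the tail. Let $\bar w$ be $-\eps$ on these arcs and equal to $w$ elsewhere, and let $\bar y$ be its response. If a route $Q$ misses $\nu(Q)$ of the marked arcs, its cost falls by exactly $\eps(m-\nu(Q))$. So $P$ is still a geodesic, and $\bar y_v(t)=y_v(t)-\eps m$.

Choose $s\in\{0,\dots,h\}$ to minimize $\bar y_v(t-s)-\Phi(s)$, and let $Q$ be a $\bar w$-geodesic to $(v,t-s)$. Its cost under $w$ is at least $y_v(t-s)$. Comparing the minimizer with $0$, we obtain
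\begin{equation}\label{sandwich}
C(s)+\eps\nu(Q)\le\bar y_v(t-s)-\bar y_v(t)\le\Phi(s).
\end{equation}
By (\ref{budget}), $\nu(Q)\le\mu<m$, so $Q$ contains a marked arc. Let the last one on $Q$ be the $j$-th. Then $m-j\le\nu(Q)\le\mu$.

The part of $Q$ after this arc has $h'=h-j-s$ arcs. By (i) they are all unperturbed. Call their total length $\ell'$. Up to the end of the $j$-th marked arc, $P$ and $Q$ have equal cost under $\bar w$, both being geodesics. Therefore
\[
\bar y_v(t-s)-\bar y_v(t)=\ell'-\left(\ell-\ell_j-\eps(m-j)\right).
\]
With (\ref{sandwich}) and $\nu(Q)\ge m-j$ this gives $\ell'\ge\ell-\ell_j+C(s)$. In particular $\ell'>0$, so $h'\ge1$. As the front is balanced, (\ref{newl}) follows.

Finally, obtain $w'$ from $\bar w$ by restoring the marked arcs after the $j$-th to zero. The cost of $Q$ is unchanged and no cost falls. So $Q$ is a $w'$-geodesic, and (i) holds for $w'$, $h'$ and $Q$. For $s'\le h'$ we have $s+s'\le h$, and the choice of $s$ gives
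\[
C'(s')\ge\bar y_v(t-s-s')-\bar y_v(t-s)\ge\Phi(s+s')-\Phi(s).
\]
This is nonnegative, so (ii) holds too.
\end{proof}

\subsection{A squared logarithm is necessary}

By (\ref{newh}), a large shift removes hops from the tail, which increases the score. Our first bound trades this gain against the loss of slope in the profile. Write $[x]_+=\max\{x,0\}$.

\begin{theorem}\label{tlog}
Under Assumption~\ref{amain}, if $\cG$ has depth $n\ge9(b/a)^4$, then
\begin{equation}\label{logbound}
J\ge\frac{\eps\ln^2(n/3)}{64(4A+1)} .
\end{equation}
Thus GABF is not resilient with any smaller dead zone.
\end{theorem}
\begin{proof}
Put
\[
\beta=\frac{4A+1}{2\ln(n/3)},\quad \Delta=\frac{\eps}{16\beta},\quad \kappa=\frac{\eps}{128\beta^2}.
\]
Then $\beta\le1/2$, $\Delta^2/(2\kappa)=\eps/4$ and $\Delta/(2\kappa)=4\beta$. Say that a front has \emph{slope} $\lambda\in\mathbb{R}$ if
\[
C(s)\ge\int_0^s[\lambda-\kappa u/h]_+\,du,\qquad s=0,\dots,h.
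\]
The initial front has slope $0$, and Lemma~\ref{lbalance} preserves slopes.

Starting from the initial front, repeat the following stage. Balance the front, and stop if $h\le3$. Otherwise apply Lemma~\ref{lstep} with $m=\lceil3h/4\rceil$, $\mu=h/4$ and
\[
\Phi(s)=\int_0^s[\lambda+\Delta-2\kappa u/h]_+\,du .
\]
Condition (\ref{budget}) holds because
\[
\Phi(s)-C(s)\le\int_0^\infty[\Delta-\kappa u/h]_+\,du=\frac{\Delta^2h}{2\kappa}=\eps\mu .
\]
Put $k=h-j$, so that $h/7\le\lfloor h/4\rfloor\le k\le h/2$. As $h'=k-s\le h/2$, (\ref{newC}) shows that the new front has slope
\[
\lambda'=\lambda+\Delta-2\kappa s/h .
\]
By (\ref{newl}) and the concavity of $x^{1-\beta}$, $\ell'\ge(1-\beta)\ell k/h$. Hence the new score obeys
\begin{align*}
U'-U&\ge\ln(1-\beta)+\beta\ln\frac kh+(1-\beta)\ln\frac{k}{k-s}\\
&\ge-2\beta-2\beta+s/h .
\end{align*}
It follows that $U+\lambda/(2\kappa)$ never decreases.

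Since $h$ falls at each stage, the process stops. By (\ref{range}), the last front has $\lambda\ge2\kappa(\beta\ln(n/3)-A)$, and so
\[
J\ge C(1)\ge\lambda-\frac\kappa2\ge\frac{\kappa(4A+1)}2 .
\]
This is (\ref{logbound}). The last assertion is Theorem~\ref{tchar}(A).
\end{proof}

\subsection{Nearly linear growth at a fixed noise level}

The last proof ignored the term $C(s)$ in (\ref{newl}). This term dominates once the profile is steep compared to the edge lengths, and a logarithmic profile exploits it.

\begin{theorem}\label{tfixed}
Under Assumption~\ref{amain}, if $\cG$ has depth $n\ge3000$, then
\begin{equation}\label{fixedbound}
J\ge\frac{\eps n}{(2\ln n)^{20+100Ab/\eps}} .
\end{equation}
Thus GABF is not resilient with any smaller dead zone.
\end{theorem}
\begin{proof}
Put $\phi=1/\ln n\le1/8$, $\Gamma=\ln(2\ln n)>8/3$, and
\[
\beta=\frac{\eps}{100\,b\,\Gamma},\qquad \eta=\frac{\eps\phi}{8b}.
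\]
Say that a front has \emph{width} $T>0$ if
\[
C(s)\ge\tfrac12\eps\phi h\ln(1+s/T),\qquad s=0,\dots,h .
\]
Lemma~\ref{lbalance} preserves widths.

Start from the initial front with $T=2n$, and repeat the following stage. Balance the front, and stop if $\phi h<1$ or $T<1$. Otherwise apply Lemma~\ref{lstep} with
\[
m=\lceil\phi h\rceil,\quad \mu=\phi h/2,\quad \Phi(s)=\eps\mu\ln(1+2s/T),
\]
and replace $T$ by $T'=T/2+s$. By (\ref{newC}), the new front has width $T'$. Condition (\ref{budget}) holds at the first stage because $\Phi\le\eps\mu\ln2$. At later stages the front has width $T$, and so $\Phi\le C+\eps\mu\ln2$.

Let $\xi=j/h\in[\phi/2,2\phi]$. From (\ref{newh}) and (\ref{newl}),
\begin{equation}\label{scorestep}
U'-U\ge\ln\frac{1-\xi^{1-\beta}}{1-\xi}+\beta\ln(1-\xi)+\ln\Big(1+\frac{C(s)}{bh}\Big).
\end{equation}
Since $\beta\ln(1/\xi)\le\beta\Gamma\le1/100$, we have $\xi^{1-\beta}-\xi\le2\beta\Gamma\xi\le4\beta\Gamma\phi$. As $\xi\le1/4$, the first two terms in (\ref{scorestep}) are at least $-6\beta\Gamma\phi$ and $-\beta\Gamma\phi$. Their sum is at least $-0.56\eta\ge-\eta\ln2$.

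At every stage but the first, $C(s)/(bh)\ge4\eta\ln(1+s/T)$. The right side is at most $1$, since $T\ge1$ and $s\le n$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, we find
\begin{align*}
U'-U&\ge\eta\left(2\ln(1+s/T)-\ln2\right)\\
&\ge\eta\left(\ln(1+2s/T)-\ln2\right)=\eta\ln(T'/T).
\end{align*}
Thus $U-\eta\ln T$ does not decrease at these stages. The first stage lowers it by at most $\eta\ln2$, because there $T'\le2n=T$.

The process stops, as $h$ falls at each stage, and $T\ge1/2$ at the end. By (\ref{range}), the last front obeys
\[
\beta\ln(n/h)\le A+\eta\ln(8n)\le A+\eps/(6b),
\]
so $h\ge n(2\ln n)^{-17-100Ab/\eps}$. If $T<1$ then $J\ge C(1)\ge\frac12\eps\phi h\ln2$. If $\phi h<1$ then $J\ge\eps>\eps\phi h$ by Lemma~\ref{lbasic}. In both cases $J\ge\eps h/(3\ln n)$, and (\ref{fixedbound}) follows.
\end{proof}

\section{Resilience with a Small Dead Zone}\label{supper}

This section shows that Theorem~\ref{tlog} has the right order when the noise is small. The graph consists of nodes on a line. The length of an edge is proportional to the distance it spans, plus a small convex surcharge for departing from a preferred span. The surcharge must be large enough to keep geodesics away from the extreme spans, and small enough to make adding or removing a hop cheap. The lemmas of this section are proved in the appendix.

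Fix integers $\rho\ge4$ and $n\ge\rho^4$, and put
\begin{gather*}
R=\sqrt\rho,\qquad L=\ln R,\qquad \Lambda=\ln(n\rho),\\
K=15\eps\Lambda^2/L^2,\qquad d=\big\lceil\sqrt{K/(8\eps)}\,\big\rceil,\\
B=KL+256\eps,\qquad D_0=\frac{4KL}3=\frac{40\,\eps\ln^2(n\rho)}{\ln\rho}.
\end{gather*}
Then
\begin{equation}\label{facts}
L\ge\ln2,\quad \Lambda\ge10L,\quad K\ge1500\eps,\quad B+\eps\le D_0 .
\end{equation}
Let $\psi(r)=r-1-\ln r$. This function is convex, with minimum $\psi(1)=0$, and $\psi\le L$ on $[1/R,1]$.

\begin{definition}
The graph $\cG_{n,\rho}$ has the nodes $0$ and $d,d+1,\dots,n\rho d$. Its only source is $0$. Nodes $i$ and $j$ are neighbors if $d\le|i-j|\le\rho d$. The \emph{stride} of this edge is $r=|i-j|/(Rd)\in[1/R,R]$, and its length is
\[
e_{ij}=a|i-j|/d+K\psi(r).
\]
\end{definition}

Call a chain of arcs \emph{increasing} if its node labels increase. The \emph{reduced cost} of an increasing chain from node $u$ to node $v$ is its cost minus $a(v-u)/d$. Let $z_v(t)$ be the least reduced cost of an increasing route to $(v,t)$, and call an increasing route \emph{optimal} if it attains this value. The first lemma shows that no perturbation can push the final strides of a long optimal route to either end of their range.

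\begin{lemma}\label{lstride}
Suppose an optimal increasing route to $(v,t)$ has $h\ge1$ arcs. If $h<64$, then $z_v(t')\le z_v(t)+B$ for all $t'$. If $h\ge64$, then the mean stride $\bar r$ of its last $64$ arcs obeys $|\ln\bar r|\le11L/12$.
\end{lemma}

This leaves room to arrive one round earlier or later.

\begin{lemma}\label{ljitter}
For every perturbation, $|z_v(t+1)-z_v(t)|\le B$ for all $v$ and $t$.
\end{lemma}

The graph is undirected, and the errors can be much larger than its edge lengths. So we must also show that nothing is gained by moving back toward the source.

\begin{lemma}\label{lforward}
If $D_0\le a/2$, then $y_v(t)=av/d+z_v(t)$ for every perturbation and all $v$ and $t$.
\end{lemma}

\begin{theorem}\label{tupper}
Let $\rho\ge4$, $n\ge\rho^4$ and $D_0\le a/2$. Then $\cG_{n,\rho}$ has depth at least $n$ and edge lengths in $[a,5\rho a/4]$. GABF is resilient on it whenever $D\ge D_0$ and $\delta\ge D_0$.
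\end{theorem}
\begin{proof}
Every path from $0$ to $n\rho d$ has at least $n$ edges. On $[1/R,R]$ we have $\psi\le R-1\le\rho/4$, and $D_0\le a/2$ implies $K\le a$. This gives the range of the lengths. By Lemmas~\ref{ljitter} and~\ref{lforward}, $J\le B\le D_0$. By Lemma~\ref{lforward}, every $(v,t)$ is reached by an increasing geodesic, so the graph is feedforward in the order of its labels. Theorem~\ref{tchar}(B) completes the proof.
\end{proof}

We now have the main result. Given $a$, $b$ and $\eps$, let $D^*(n)$ be the infimum of the dead zones with which GABF is resilient, taken over all graphs of depth at least $n$ and all $M$, $\delta$ and $g$, subject to Assumption~\ref{amain}.

\begin{theorem}\label{tmain}
If $5\le b/a\le(n/9)^{1/4}$ and $168\,\eps\ln^2n\le a\ln(b/a)$, then
\[
\frac1{400}\,\frac{\eps\ln^2n}{\ln(b/a)}\le D^*(n)\le84\,\frac{\eps\ln^2n}{\ln(b/a)} .
\]
The lower bound does not require the condition on $\eps$.
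\end{theorem}
\begin{proof}
Here $n\ge5625$ and $A\ge\ln5$, so $\ln(n/3)\ge0.87\ln n$ and $4A+1\le4.63A$. The lower bound follows from Theorem~\ref{tlog}, as the right side of (\ref{logbound}) increases with the depth.

For the upper bound take $\rho=\lfloor4b/(5a)\rfloor\ge4$. Then $\rho^4\le n$ and $5\rho a/4\le b$. Also $b/a\le5(\rho+1)/4\le\rho^{4/3}$, so $\ln\rho\ge3A/4$. Since $\ln(n\rho)\le\frac54\ln n$, we get $D_0\le84\,\eps\ln^2n/A\le a/2$, and Theorem~\ref{tupper} applies.
\end{proof}

\section{Design Choices and Discussion}\label{sdesign}

Suppose two neighbors hold equal underestimates and support each other across an edge of length $e$. Without noise, each sees a discrepancy of $e$ per round, and neither is raised if $D\ge e$. A designer therefore wants $D$ below the shortest edge, and may ask how deep the network can then be. Fix $b/a\ge5$, let $D\le a/2$, and let $D/\eps$ be large. Condition (\ref{known}) certifies depths of at most $D/(2\eps)$. By Theorem~\ref{tmain}, the largest depth at which resilience is possible is in fact
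\[
\exp\Big(\Theta\big(\sqrt{D/\eps}\,\big)\Big).
\]
So the conflict between speed and resilience noted in \cite{MDB} arises on every sufficiently deep graph, but the right topology postpones it to depths superpolynomial in $D/\eps$.

The redundancy needed is modest. For fixed $\rho$, the graph $\cG_{n,\rho}$ has $O(n\ln n)$ nodes and degrees $O(\ln n)$. With $\rho=4$, $D_0$ falls below $2n\eps$ at about $n=1000$. At $n=10^5$ it is about $4800\eps$, against at least $200000\eps$ for (\ref{known}). The worst case error is still at least $n\eps$. Only the rate at which it can change is reduced.

If instead $a$, $b$ and $\eps$ are fixed and $n$ grows, then (\ref{known}) is $O(n)$, and Theorem~\ref{tfixed} shows that it is within a polylogarithmic factor of necessary on every graph. This agrees with Theorem~\ref{tmain} because the exponent in (\ref{fixedbound}) grows as $\eps$ shrinks.

These results have limits. They concern additive distances and synchronous rounds, and the constants have not been optimized. The lengths in $\cG_{n,\rho}$ are designed, and we make no claim that the Euclidean graphs simulated in \cite{MDB} achieve the same order. Under random noise, Theorem~\ref{tchar}(A) shows that raises recur but does not say how often. We also do not know whether $D\ge J$ suffices on graphs that are not feedforward, or whether the polylogarithmic factor in (\ref{fixedbound}) can be removed.

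\section{Conclusion}\label{sconc}

With raising enabled over the whole range of distances, the dead zone of GABF must cover the jitter of the underlying ABF. On feedforward graphs this is also enough, provided the raising step covers the jitter too. With a bounded ratio of edge lengths, no topology makes the jitter independent of the depth. It grows almost linearly at a fixed noise level. For small noise, and in the range of Theorem~\ref{tmain}, the least possible dead zone has order $\eps\ln^2n/\ln(b/a)$. A natural next step is to find the corresponding law for the nonlinear progressive functions allowed in \cite{MDB}.

\appendix

We begin with two estimates. An increasing chain with strides $r_1,\dots,r_k$ and mean stride $\bar r$ has reduced cost at least
\begin{equation}\label{chainlow}
K\sum_{i=1}^k\psi(r_i)-k\eps\ge k\left(K\psi(\bar r)-\eps\right).
\end{equation}
Conversely, let $u<v$ be nodes and suppose $\bar r=(v-u)/(kRd)$ lies in $[1/R,R]$. Split $v-u$ into $k$ integers that differ by at most one. They lie in $[d,\rho d]$, and so define an increasing \emph{even chain} from $u$ to $v$. Its strides have variance at most $1/(4R^2d^2)$, and $\psi''\le R^2$ on $[1/R,R]$. Hence, whenever it is traversed, its reduced cost is at most
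\begin{equation}\label{even}
k\Big(K\psi(\bar r)+\frac K{8d^2}+\eps\Big)\le k\left(K\psi(\bar r)+2\eps\right).
\end{equation}

\medskip
\noindent{\bf Proof of Lemma~\ref{lstride}:}
Put $p=v/(Rd)$ and $k=\lceil p\rceil$. If $k=1$, then $p\in[1/R,1]$ and $\psi(p)\le L$. If $k\ge2$, then $p/k\in(1-1/k,1]\subset[1/R,1]$ and
\[
k\psi(p/k)\le k\ln\frac k{k-1}-1\le2\ln2-1<L .
\]
So there is an even chain of $k$ arcs from $0$ to $v$. In particular, every node is reached by an increasing route. By (\ref{even}), $z_v(t')\le KL+2\eps(p+1)$ for all $t'$.

Number the strides of the optimal route $r_1,\dots,r_h$ \emph{backward} from its end, and let $\bar r_k$ be the mean of $r_1,\dots,r_k$. We have $p=h\bar r_h$, and $r\le2\psi(r)+3/2$ for all $r>0$. With (\ref{chainlow}) this gives
\begin{equation}\label{crude}
z_v(t')-z_v(t)\le KL+(4h+2)\eps-h(K-4\eps)\psi(\bar r_h).
\end{equation}
For $h<64$ the right side is at most $B$, as claimed.

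Now let $h\ge64$, and write $u_k=\ln\bar r_k$. Taking $t'=t$ in (\ref{crude}) and using (\ref{facts}),
\[
\psi(\bar r_h)\le\frac{L/64+4.04/1500}{1-4/1500}<\frac L{50}.
\]
The function $u\mapsto\psi(e^{-u})$ is convex and vanishes at $0$, so
\[
\psi(e^{L/4})\ge\psi(e^{-L/4})\ge\frac{L}{\ln2}\,\psi(2^{-1/4})>\frac L{50}.
\]
Therefore
\begin{equation}\label{global}
|u_h|\le L/4 .
\end{equation}

Replacing the last $k$ arcs by an even chain with the same end points and times cannot lower the cost. By (\ref{chainlow}) and (\ref{even}), the quantity
\[
E_k=\sum_{i=1}^k\psi(r_i)-k\psi(\bar r_k)=ku_k-\sum_{i=1}^k\ln r_i
\]
thus obeys
\begin{equation}\label{Ainf}
0\le E_k\le\sigma k,\qquad \sigma=\frac{3\eps}K=\frac{L^2}{5\Lambda^2}.
\end{equation}
This is a one sided discrete form of the $A_\infty$ condition of \cite{Hru}. We use it directly to limit the drift of $u_k$.

For $k\ge2$ put $q_k=(k-1)(u_k-u_{k-1})$. Then
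\[
0<r_k/\bar r_k=k-(k-1)e^{u_{k-1}-u_k}\le1+q_k,
\]
and hence
\[
E_k-E_{k-1}=q_k-\ln(r_k/\bar r_k)\ge\psi(1+q_k).
\]
Let $\Omega=\sum_{k=65}^h1/(k-1)\le\ln(h/63)$. As $h\le n\rho$, we have $1+\Omega\le\Lambda$. Summation by parts and (\ref{Ainf}) give
\[
\sum_{k=65}^h\frac{\psi(1+q_k)}{k-1}\le\sum_{k=65}^h\frac{E_k-E_{k-1}}{k-1}\le\sigma(1+\Omega)\le\sigma\Lambda .
\]
Apply Jensen's inequality with weight $1/((k-1)\Lambda)$ at the point $1+q_k$, and the remaining weight at the point $1$. This yields
\[
\psi\Big(1+\frac{u_h-u_{64}}\Lambda\Big)\le\sigma .
\]
For $\theta=2L/(3\Lambda)\le1/15$, however,
\[
\psi(1-\theta)\ge\psi(1+\theta)\ge\frac{\theta^2}{2(1+\theta)}\ge\frac{5L^2}{24\Lambda^2}>\sigma .
\]
So $|u_h-u_{64}|\le2L/3$. With (\ref{global}), $|u_{64}|\le11L/12$. \hfill$\square$

\medskip
\noindent{\bf Proof of Lemma~\ref{ljitter}:}
It suffices to show that $z_v(t\pm1)\le z_v(t)+B$ for all $t$. This is trivial for $v=0$. By Lemma~\ref{lstride} we may assume that an optimal route to $(v,t)$ ends with $64$ arcs whose mean stride obeys $|\ln\bar r|\le11L/12$. Since $\ln(64/63)<L/12$, we have $|\ln(64\bar r/k)|\le L$ for all real $k\in[63,65]$. We can thus replace these arcs by an even chain of $63$ or $65$ arcs with the same starting node and time. It reaches $v$ at time $t-1$ or $t+1$, respectively.

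The derivative of $k\psi(64\bar r/k)$ in $k$ is $-\ln(64\bar r/k)$, which is at most $L$ in magnitude. By (\ref{chainlow}) and (\ref{even}), the replacement adds at most $KL+130\eps+64\eps\le B$ to the reduced cost. \hfill$\square$

\medskip
\noindent{\bf Proof of Lemma~\ref{lforward}:}
Put $Y_v(t)=av/d+z_v(t)$. This is the cost of a route, so $Y\ge y\ge0$, and $Y_0=0$. To get $Y\le y$ it suffices to show that $Y$ grows along each arc by at most the cost of that arc. This is clear for increasing arcs and for arcs into $0$.

Consider then an arc from $(v,t)$ to $(v',t+1)$ with $d\le v'<v$, and put $\gamma=(v-v')/d\ge1$. Its cost is at least $a\gamma-\eps$, so it is enough to prove
\begin{equation}\label{back}
z_{v'}(t+1)-z_v(t)\le2a\gamma-\eps .
\end{equation}
On an optimal increasing route to $(v,t)$, let $u$ be the last node with $u\le v'-d$. Let $u^+$ be its successor, $r$ the stride between them, and $j\ge1$ the number of arcs after $u$. Then
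\begin{equation}\label{backlow}
z_v(t)\ge z_u(t-j)+K\psi(r)-j\eps .
\end{equation}

If $v'-u<2d$, go from $(u,t-j)$ to $v'$ in one arc. Its stride lies in $[1/R,1]$, so its reduced cost is at most $B$. Otherwise go in two arcs through $v'-d$. The first stride lies in $[1/R,r]$, where $\psi\le L+\psi(r)$ by convexity, and the second is $1/R$. The reduced cost is then at most $K\psi(r)+2B$. Applying Lemma~\ref{ljitter} at $v'$, $j$ times in the first case and $j-1$ times in the second, gives
\[
z_{v'}(t+1)\le z_u(t-j)+K\psi(r)+(j+1)B .
\]
By (\ref{backlow}), the left side of (\ref{back}) is at most $(j+1)(B+\eps)-\eps$.

Finally $(j-1)d\le v-u^+<v-v'+d$, so $j+1<\gamma+3\le4\gamma$. As $B+\eps\le D_0\le a/2$, (\ref{back}) follows. \hfill$\square$

\end{document}
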